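\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Lemma]{Remark}
\newcommand{\U}{\mathcal U}
\title{Optimal Birth Control in a Diffusive Size-Structured Population:\\ A Sign Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}:
Kumar and Abbas stated that a birth control problem for a size-structured population with diffusion has a unique optimal control under a smallness condition on the state and the adjoint state. As printed, the statement is false: their functional can have infinitely many minimizers. We prove the statement with the sign corrected. Under the same condition, with the constants taken in the supremum norm as in their proof, their feedback formula determines the unique \emph{maximizer} of the functional, and their alternative functional, with a positive quadratic term, has a unique minimizer. The proof uses one exact identity and the contraction principle.

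\section{Introduction}

Size-structured models describe populations whose growth, mortality and fertility depend on a physiological variable. When the individuals also diffuse in a habitat, the equations can be solved by following a heat semigroup along the growth curves; see Webb \cite{Webb} and Kato \cite{Kato}. In a birth control problem, one chooses the fertility rate $\beta$ to optimize a functional of $\beta$ and of the resulting density $p^\beta$.

The control multiplies the state, so weak convergence of a minimizing sequence does not by itself give an optimal control. The usual remedy is Ekeland's variational principle, as in Barbu and Iannelli \cite{BI} and Ani\c{t}a \cite{Anita}. Birth control with size structure is studied in \cite{HL,LL}. For a related age--space model, Yu, Wang and Liang \cite{YWL} obtain existence from a compactness theorem under additional regularity.

Kumar and Abbas \cite{KA} follow the Ekeland route. Their main result, Theorem~5.4, asserts that $J(\beta)=\int(p^\beta-\frac\rho2\beta^2)$ has a unique minimizer under condition \eqref{small} below. This assertion cannot be proved, because Proposition~\ref{counter} is a counterexample. An inequality is reversed in \cite{KA}, and the feedback formula obtained there belongs to the maximization of $J$. Theorem~\ref{main} is the corrected statement, with the same condition and the same formula. It also covers the minimization of $\int(p^\beta+\frac\rho2\beta^2)$, which \cite{KA} mentions as a variant. For the minimization of $J$ itself, we prove existence and uniqueness under a different condition (Proposition~\ref{literal}). We do not decide whether $J$ always attains its infimum.

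Our proof constructs a contraction on the set of controls that lowers the cost of every control it moves. Its fixed point is then the only minimizer. This removes the linearized equation, the tangent and normal cones, the $L^1$ semicontinuity argument and Ekeland's principle, and it needs no compactness.

The map is not new. It is the update of the monotonic algorithms of Krotov \cite{Krotov} and Zhu and Rabitz \cite{ZR}, which pair the new state with the old adjoint state in an exact formula for the change in cost; see \cite{CPSA} for recent formulas of this kind. The closest works are the following. Baudouin and Salomon \cite{BS} prove convergence of such algorithms for a Schr\"odinger equation, using compactness and a {\L}ojasiewicz inequality, and note that the critical point is unique for a large penalty. Salomon and Turinici \cite{ST} solve the implicit update by Picard iteration. Smith and Bullo \cite{SB} give conditions under which the explicit update is a contraction, and identify its limit with the optimal control when one exists. What we add is that condition \eqref{small}, with no loss in the constant, makes the implicit update both well defined and contractive.

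Section~2 describes the model and Section~3 lists the standard facts that we use. Section~4 constructs the state and the adjoint state and proves the identity. Section~5 treats the control problem. No result of \cite{KA} is used.

\section{Model Formulation}

Let $\Omega\subset\mathbb R^n$ be a bounded domain with smooth boundary. Put $\Omega_T=(0,T)\times\Omega$ and $\Omega_{Ts}=(0,s_f)\times\Omega_T$. The density $p(s,t,x)$ of individuals of size $s$ satisfies
\begin{equation}\label{state}
\begin{cases}
\partial_tp+\partial_s(\gamma p)=k\Delta p-\mu p+f\quad\text{in }\Omega_{Ts},\\
\gamma(0,t)p(0,t,x)=C(t,x)+\int_0^{s_f}r\beta p\,ds\quad\text{in }\Omega_T,\\
\partial_\nu p=0\ \text{ on }\partial\Omega,\qquad p(s,0,x)=p_0(s,x).
\end{cases}
\end{equation}
Here $\gamma(s,t)$ is the growth rate, $k>0$ the diffusion coefficient, $\mu$ the mortality and $r$ the proportion of females, while $f$ and $C$ are inflows. We need the following part of the assumptions of \cite{KA}.
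\begin{itemize}
\item[(H1)] $\gamma\in C^1([0,s_f]\times[0,T])$ is nonnegative, and $\gamma(0,\cdot)$ is either positive on $[0,T]$ or identically zero.
\item[(H2)] $\mu,r\in L^\infty(\Omega_{Ts})$ with $0<r<1$, and $f,C,p_0$ are integrable.
\end{itemize}
Assumption (H1) includes all four cases (A1)(a)--(d) of \cite{KA}. As there, the condition at $s=0$ is dropped when $\gamma(0,\cdot)\equiv0$.

Given $0\le\phi_l\le\phi_m$ in $L^\infty(\Omega_{Ts})$, the admissible controls are
\[
\U=\{\beta\in L^\infty(\Omega_{Ts}):\phi_l\le\beta\le\phi_m\text{ a.e.}\}.
\]
An integral with no indicated domain is over $\Omega_{Ts}$. For $\rho>0$, set
\[
J_\pm(\beta)=\int\Big(\frac\rho2\beta^2\pm p^\beta\Big).
\]
The functional of \cite{KA} is $J=-J_-$, and the variant mentioned there is $J_+$.

\subsection{Abstract Formulation}

We regard functions of $(s,t,x)$ as functions of $(s,t)$ with values in $L^1(\Omega)$. Let $S(t)$ be the semigroup generated by $k\Delta$ with Neumann conditions. Let $\psi(\eta)=\psi(\eta;t,s)$ solve $\psi'=\gamma(\psi,\eta)$ with $\psi(t)=s$. Let $[\tau_0,\tau_1]=[\tau_0(t,s),\tau_1(t,s)]$ be the largest subinterval of $[0,T]$ on which this characteristic stays in $[0,s_f]$. If $\tau_0>0$, then $\psi(\tau_0)=0$ and $\gamma(0,\cdot)>0$. Put
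\[
Q(\eta)=\partial_s\psi(\eta;t,s)=\exp\Big(-\int_\eta^t\partial_s\gamma(\psi(\xi),\xi)\,d\xi\Big).
\]
The densities produced by a source $u$ and by a birth flux $b$ are
\[
(Vu)(s,t)=\int_{\tau_0}^tQ(\eta)S(t-\eta)u(\psi(\eta),\eta)\,d\eta,\qquad
(Eb)(s,t)=\frac{Q(\tau_0)}{\gamma(0,\tau_0)}S(t-\tau_0)b(\tau_0),
\]
with $Eb=0$ where $\tau_0=0$. As in \cite{Kato,KA}, a \emph{mild solution} of \eqref{state} is a solution of
\begin{equation}\label{mild}
p=d+K_\beta p,\qquad K_\beta u=-V(\mu u)+E\int_0^{s_f}r\beta u\,ds,
\end{equation}
where $d=Vf+EC+\mathbf 1_{\{\tau_0=0\}}Q(0)S(t)p_0(\psi(0))$ does not depend on $\beta$.

\section{Preliminaries}

We use three standard facts.

First, $S(t)$ is a positive, strongly continuous contraction semigroup on $L^1(\Omega)$. It satisfies $S(t)1=1$ and $\int_\Omega vS(t)u=\int_\Omega uS(t)v$ for $u\in L^1(\Omega)$ and $v\in L^\infty(\Omega)$; see \cite[Chapter~1]{Davies}.

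Second, a contraction of a nonempty complete metric space has exactly one fixed point, and every orbit converges to it. We apply this to $\U$ with the $L^\infty$ distance.

Third, the truncation
\[
Fh=\min\{\phi_m,\max\{\phi_l,h\}\}
\]
maps $L^\infty(\Omega_{Ts})$ into $\U$ and satisfies $|Fh-Fh'|\le|h-h'|$. At each point, $Fh$ is the unique element of $[\phi_l,\phi_m]$ nearest to $h$.

\section{Existence, Uniqueness and Estimates}

Assumptions (H1) and (H2) are in force from now on. We write $\|u(t)\|_1$ for the $L^1$ norm in the variables other than $t$.

\begin{Lemma}\label{VE}
The function $d$ is integrable. For integrable $u$ and $b$,
\[
\|(Vu)(t)\|_1\le\int_0^t\|u(\eta)\|_1\,d\eta,\qquad
\|(Eb)(t)\|_1\le\int_0^t\|b(\eta)\|_1\,d\eta.
\]
The adjoint of $V$ acts on $g\in L^\infty(\Omega_{Ts})$ by
\begin{equation}\label{Vstar}
(V^*g)(s,t)=\int_t^{\tau_1}S(\eta-t)g(\psi(\eta),\eta)\,d\eta.
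\end{equation}
If $\gamma(0,\cdot)>0$, then $(E^*g)(t)$ is the same integral at $s=0$. Otherwise $E=0$.
\end{Lemma}

\begin{proof}
Fix $\eta<t$. The substitution $y=\psi(\eta;t,s)$ maps $\{s:\tau_0(t,s)\le\eta\}$ bijectively onto $\{y:\tau_1(\eta,y)\ge t\}$, with $dy=Q(\eta)\,ds$. The substitution $\tau=\tau_0(t,s)$ maps $\{s:\tau_0(t,s)>0\}$ bijectively onto $\{\tau\in(0,t]:\tau_1(\tau,0)\ge t\}$. Differentiating $\psi(\tau_0;t,s)=0$ in $s$ gives $|d\tau|=Q(\tau_0)\,ds/\gamma(0,\tau_0)$.

Thus the scalar factors in $V$, in $E$ and in the last term of $d$ are the Jacobians of these substitutions. The bounds and the integrability of $d$ follow because $S$ is a contraction. The same substitutions in $\int gVu$ and $\int gEb$, with Fubini's theorem and the symmetry of $S$, give the adjoints.
\end{proof}

Fix $c>0$. The adjoint system is
\begin{equation}\label{adj}
\partial_t\phi+\gamma\partial_s\phi+k\Delta\phi-\mu\phi+r\beta q=c,\qquad q(t,x)=\phi(0,t,x),
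\end{equation}
with Neumann conditions, and with $\phi=0$ at the final time $\tau_1$ of each characteristic. In view of \eqref{Vstar}, its mild form is
\[
\phi=V^*g,\qquad q=E^*g,\qquad g=-c-\mu\phi+r\beta q.
\]
Equivalently, $(I-K_\beta^*)g=-c$. When $\gamma(0,\cdot)\equiv0$ there are no births, and we take $q=E^*g=0$.

\begin{Theorem}\label{wp}
For each $\beta\in\U$, system \eqref{state} has a unique integrable mild solution $p^\beta$, and system \eqref{adj} has a unique bounded mild solution $(\phi^\beta,q^\beta)$. For all $\alpha,\beta\in\U$,
\begin{equation}\label{identity}
\int(p^\beta-p^\alpha)=-\frac1c\int r(\beta-\alpha)\,p^\beta q^\alpha .
\end{equation}
\end{Theorem}

\begin{proof}
Let $m=\|\mu\|_\infty+\|\phi_m\|_\infty$. Lemma~\ref{VE} gives $\|(K_\beta u)(t)\|_1\le m\int_0^t\|u(\eta)\|_1\,d\eta$, so $\|K_\beta^j\|\le(mT)^j/j!$ on $L^1$. Hence $I-K_\beta$ is invertible on $L^1$ and $I-K_\beta^*$ is invertible on $L^\infty$, with inverses of norm at most $e^{mT}$. This gives $p^\beta$ and $g^\beta=(I-K_\beta^*)^{-1}(-c)$, and with them $\phi^\beta$ and $q^\beta$. Subtracting the equations \eqref{mild} for $\beta$ and $\alpha$, we get
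\begin{equation}\label{diff}
(I-K_\alpha)(p^\beta-p^\alpha)=E\int_0^{s_f}r(\beta-\alpha)p^\beta\,ds.
\end{equation}
Multiply by $g^\alpha$ and integrate to obtain \eqref{identity}.
\end{proof}

The smallness condition involves constants $M_1,\dots,M_4$ such that, for all $\alpha,\beta\in\U$,
\begin{equation}\label{M}
\begin{aligned}
\|p^\beta-p^\alpha\|_\infty&\le M_1\|\beta-\alpha\|_\infty,&\qquad\|p^\beta\|_\infty&\le M_3,\\
\|q^\beta-q^\alpha\|_\infty&\le M_2\|\beta-\alpha\|_\infty,&\|q^\beta\|_\infty&\le M_4.
\end{aligned}
\end{equation}

\begin{Remark}
In \cite{KA}, $M_1$ and $M_2$ first appear in integral norms, but the proof of Theorem~5.4 there uses them as the pointwise bounds \eqref{M}. We follow that proof. Bounds for $\phi^\beta$ at all sizes imply those for $q^\beta$. Also, the constant forcing term of the adjoint system differs between the statement and the proof of \cite[Theorem~5.3]{KA}. Our choice in \eqref{adj} is the one for which the duality relation used in that proof holds.
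\end{Remark}

The next result is not needed for Theorem~\ref{main}. It shows that, for bounded data, the hypothesis of that theorem holds for all large $\rho$.

\begin{Proposition}
If $f,C,p_0$ are bounded, then \eqref{M} holds with finite constants that do not involve $\rho$.
\end{Proposition}

\begin{proof}
We have $\|E^*\|\le T$ and $(I-K_\beta^*)(g^\beta-g^\alpha)=r(\beta-\alpha)q^\alpha$. So we can take $M_4=cTe^{mT}$ and $M_2=Te^{mT}M_4$.

For the state we use the familiar device of an exponential weight. Let $W=e^{\lambda(\kappa t-s)}$, where $\kappa=1+\max\gamma$ and $\lambda>0$. Then
\[
W(\psi(\eta),\eta)\le e^{-\lambda(t-\eta)}W(s,t)\quad(\eta\le t),\qquad
\int_0^{s_f}W(s,t)\,ds\le\frac{W(0,t)}\lambda .
\]
The scalar factors in $V$ and $E$ are bounded. Hence $|u|\le W$ implies $|K_\beta u|\le LW/\lambda$, with $L$ independent of $\lambda$ and of $\beta\in\U$. Taking $\lambda>2L$ shows that the operators $(I-K_\beta)^{-1}$ are uniformly bounded on $L^\infty$. Since $d$ is bounded, \eqref{mild} gives $M_3$, and then \eqref{diff} gives $M_1$.
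\end{proof}

\section{Optimal Control Problem}

\begin{Theorem}\label{main}
Assume (H1), (H2), and that \eqref{M} holds with
\begin{equation}\label{small}
\frac{M_1M_4+M_2M_3}{c\rho}<1.
\end{equation}
Then, for either sign, $J_\pm$ has exactly one minimizer $\bar\beta$ in $\U$. It is the unique solution in $\U$ of
\begin{equation}\label{feedback}
\bar\beta=F\Big(\pm\frac{r\,p^{\bar\beta}q^{\bar\beta}}{c\rho}\Big).
\end{equation}
\end{Theorem}

With the lower sign, \eqref{feedback} is the formula of \cite[Theorem~5.3]{KA}, and $\bar\beta$ is the unique maximizer of $J$.

\begin{proof}
Put $h(\beta,\alpha)=\pm rp^\beta q^\alpha/(c\rho)$. By \eqref{identity},
\begin{equation}\label{square}
J_\pm(\beta)-J_\pm(\alpha)=\frac\rho2\int\Big[\big(\beta-h(\beta,\alpha)\big)^2-\big(\alpha-h(\beta,\alpha)\big)^2\Big].
\end{equation}
Let $\theta_1=M_1M_4/(c\rho)$ and $\theta_2=M_2M_3/(c\rho)$, so that $\theta_1+\theta_2<1$. By \eqref{M},
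\begin{equation}\label{lip}
\|Fh(\beta,\alpha)-Fh(\beta',\alpha')\|_\infty\le\theta_1\|\beta-\beta'\|_\infty+\theta_2\|\alpha-\alpha'\|_\infty .
\end{equation}
Since $\theta_1<1$, for each $\alpha\in\U$ the equation $\beta=Fh(\beta,\alpha)$ has a unique solution $\beta=R\alpha$ in $\U$. Applying \eqref{lip} to two such solutions gives
\[
\|R\alpha-R\alpha'\|_\infty\le\frac{\theta_2}{1-\theta_1}\|\alpha-\alpha'\|_\infty .
\]
Thus $R$ is a contraction. Its fixed point $\bar\beta$ is the unique solution of \eqref{feedback}.

At almost every point, $R\alpha$ is the unique admissible value nearest to $h(R\alpha,\alpha)$. So \eqref{square} gives $J_\pm(R\alpha)<J_\pm(\alpha)$ unless $R\alpha=\alpha$. By \eqref{M}, $J_\pm$ is continuous on $\U$. Therefore every $\alpha\ne\bar\beta$ satisfies
\[
J_\pm(\alpha)>J_\pm(R\alpha)\ge\lim_{j\to\infty}J_\pm(R^j\alpha)=J_\pm(\bar\beta).\qedhere
\]
\end{proof}

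\begin{Remark}
For nonnegative $\mu,f,C,p_0$, the density increases with $\beta$ \cite{Kato}, so the minimizer of $J_+$ is just $\phi_l$. For such data the substantial case is $J_-$.
\end{Remark}

We now return to the minimization of $J=-J_-$. For a minimizer $\beta_*$ of $J$, the proof of \cite[Theorem~5.3]{KA} arrives at
\[
\int(\beta_*-\beta)(\beta_*-h_*)\ge0\quad\text{for all }\beta\in\U,\qquad h_*=-\frac{rp^{\beta_*}q^{\beta_*}}{c\rho},
\]
and concludes that $\beta_*=Fh_*$. That conclusion is equivalent to the opposite inequality. The following example shows that the statement itself has to change.

\begin{Proposition}\label{counter}
Let $\Omega=(0,1)$, $T=1$, $s_f=2$ and $\rho\ge1$. Take
\[
\gamma=p_0=1,\qquad\mu=f=C=0,\qquad r=\tfrac12,\qquad\phi_l=0,\qquad\phi_m=\frac{1-t}\rho\,\mathbf 1_{\{s>1\}}.
\]
Then \eqref{small} holds, with left side $5/(6\rho)$, but $\phi_m\mathbf 1_D$ minimizes $J$ for every measurable $D\subset\Omega_{Ts}$.
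\end{Proposition}

\begin{proof}
Individuals born after time $0$ do not reach size $1$, so they do not reproduce. Hence
\[
p^\beta(s,t)=\begin{cases}1,&s>t,\\ S(s)b(t-s),&s<t,\end{cases}
\qquad b=\frac12\int_1^2\beta\,ds,\qquad q^\beta=-c(1-t).
\]
We can take $M_1=\frac12$ and $M_3=1$. Since $g^\beta=-c\,(1+\frac12(1-t)\beta)$, formula \eqref{Vstar} shows that $M_2=c/4$ and $M_4=7c/6$ are valid, even for $\phi^\beta$ at all sizes. These values give $5/(6\rho)$. Finally, $S$ preserves integrals over $\Omega$, so
\[
J(\beta)=\frac32+\int\Big(\frac{1-t}2\,\beta-\frac\rho2\beta^2\Big)=\frac32+\frac\rho2\int\beta(\phi_m-\beta).
\]
The last integrand is nonnegative, and it vanishes for $\beta=\phi_m\mathbf 1_D$.
\end{proof}

These data satisfy (A1)--(A5) of \cite{KA}. The constants stay bounded as $\rho\to\infty$, so the failure persists if the adjoint state is rescaled or if $M_1,M_2$ are measured in integral norms. In this example the feedback formula of \cite{KA} gives $\phi_m/2$, the maximizer of $J$.

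The identity \eqref{identity} also gives a condition under which the printed conclusion is true.

\begin{Proposition}\label{literal}
Assume (H1), (H2) and \eqref{M}. If $c\rho(\phi_l+\phi_m)>2M_3M_4$ almost everywhere on $\{\phi_l<\phi_m\}$, then $\phi_m$ is the unique minimizer of $J$ in $\U$.
\end{Proposition}

\begin{proof}
By \eqref{identity},
\[
J(\beta)-J(\phi_m)=\int(\phi_m-\beta)\Big(\frac\rho2(\beta+\phi_m)+\frac1c\,rp^\beta q^{\phi_m}\Big).
\]
The second factor is positive almost everywhere on $\{\beta<\phi_m\}$.
\end{proof}

\end{document}
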